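\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The error curves of low-rank Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does raising the rank of the low-rank Kalman filter of Bonnabel and Sepulchre lower its true error? For the time-integrated output error it does, provided the initial covariances are ordered and the filters overstate neither the process noise nor the initial uncertainty. For the state error, we study the steady state of stable symmetric systems with simple spectrum and isotropic process noise, and the answer depends on the number of sensors. With two sensors, every positive sequence whose last term is its strict minimum occurs as the mean square error versus the rank. With one sensor, this curve is unimodal up to a factor $5$ in every dimension, and it is nonincreasing once the static signal-to-noise ratio of the retained modes reaches $195$. For the same systems and any number of sensors, an explicit enlargement of the measurement covariance brings the filter within a factor $3$ of every causal estimator confined to a fixed subspace of the same dimension.
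\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{kb} is the best causal estimator of the state of a linear Gaussian system. Its gain comes from an $n\times n$ Riccati equation, which is too large to integrate for the models used in oceanography or meteorology. A common remedy is to propagate a covariance matrix of small rank $r$ \cite{pham}. Bonnabel and Sepulchre \cite{bs} gave this idea a geometric form. They write the matrix as $P=URU'$, let the orthonormal frame $U$ follow Oja's flow, and let $R$ follow a Riccati equation of size $r$. For a symmetric system with simple eigenvalues, their filter settles on the $r$ dominant eigenvectors from almost every initial frame.

Later work has mostly been concerned with stability. For controllable and observable time-invariant systems with a spectral gap at $r$, Tsuzuki and Ohki \cite{to} show that the steady-state filter is stable exactly when $r$ is at least the number of unstable eigenvalues. They use a variant that coincides with \cite{bs} for isotropic noise. Time-varying systems are considered in \cite{tranninger,ohki}, and \cite{nobile} bounds the distance between a related low-rank filter and the full one.

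These results do not compare two ranks that both give a stable filter. Yet a user who can afford a larger rank needs to know whether it is worth having. The matrix $P$ does not tell, because it is not the covariance of the actual error. It has long been known that neglected modes contaminate the retained ones, through the sensors \cite{balas} or through the dynamics \cite{grudzien}. What seems not to have been asked is which shapes the \emph{error curve}, that is, the true mean square error as a function of $r$, can take. Questions of this kind have been answered elsewhere: any nonincreasing residual curve is possible for GMRES \cite{gps}, and the ups and downs of the risk of linear regression can be prescribed as features are added \cite{chen}. Those two results suggested the form of our question.

We first show that, under natural ordering assumptions, the error on the output $Cx$ decreases with the rank, even for time-varying systems (Theorem~\ref{output}). This part is a short combination of classical facts. The main contribution concerns the error on the state, in the steady state of a stable symmetric system with simple spectrum and isotropic process noise. With two sensors, the error curve obeys no constraint other than the optimality of the full filter (Theorem~\ref{two}). With one sensor it may have an arbitrarily high peak, but it has no deep valley, and it is nonincreasing beyond an absolute signal-to-noise threshold (Theorem~\ref{one}). Finally, for the same systems, a simple correction removes all large increases, whatever the number of sensors (Theorem~\ref{corrected}). None of the constants depends on the dimension or on the spectrum.

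Section 2 recalls the filter and treats the output error. Section 3 computes the steady state. Sections 4 and 5 deal with two sensors and with one sensor respectively, and Section 6 with the correction.

\subsection{Notation}
\begin{itemize}
\item $A'$ is the transpose, $A^*$ the conjugate transpose and $A^+$ the pseudo-inverse of $A$. The Euclidean norm is $|\cdot|$.
\item $P\preceq Q$ means that $Q-P$ is positive semidefinite.
\item $n$ is the dimension of the state and $p$ the number of sensors. The letters $q,r,m$ denote ranks.
\item $\av{f}=\frac1{2\pi}\int_{\RR}f(\omega)\,d\omega$. Inside these brackets, transfer functions are evaluated at $s=i\omega$. Thus $\av{1/(\omega^2+a^2)}=1/(2a)$ for $a>0$.
\end{itemize}

\section{Low-rank filtering and the output error}

Consider the system, with coefficients continuous in time,
\begin{equation}\label{system}
\ddt x=A(t)x+G(t)w,\qquad y=C(t)x+\eta ,
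\end{equation}
where $x\in\RR^n$ and $y\in\RR^p$. The standard white noises $w,\eta$ and the initial state are independent, and $x(0)$ is centred Gaussian with covariance $\Sigma$. Any other invertible measurement covariance $HH'$ is reduced to the identity by multiplying $y$ and $C$ by $(HH')^{-1/2}$.

\subsection{The filter}

Fix $\mu>0$. The rank-$r$ filter of \cite{bs} is
\begin{align}
\ddt U&=(I-UU')AU,\label{oja}\\
\ddt R&=A_UR+RA_U'+\mu^2I-RC_U'C_UR,\label{riccati}\\
\ddt\hat x&=A\hat x+URC_U'(y-C\hat x),\qquad \hat x(0)=0.\label{mean}
\end{align}
Here $U$ is $n\times r$ with $U'U=I$, the matrix $R$ is positive definite, $A_U=U'AU$ and $C_U=CU$. The filter of rank $0$ is $\hat x=0$.

Equation \eqref{oja} reads $\ddt U=AU-UA_U$, so $\spn U$ is transported by the flow of $\ddt x=Ax$. Moreover $P=URU'$ satisfies
$$\ddt P=AP+PA'+\mu^2UU'-PC'CP .$$
The filter is therefore the exact Kalman filter of a \emph{truncated model}, in which $GG'$ is replaced by $\mu^2UU'$ and $\Sigma$ by $P(0)$.

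\subsection{Monotonicity of the output error}

We need the deterministic least squares property of Kalman filters (see \cite{willems}). As $P$ is singular, we include the proof.

\begin{lem}\label{ls}
Let $\hat x$ be the response of \eqref{mean} to a signal $y=z\in L^2(0,T)$. Then
$$\int_0^T|z-C\hat x|^2dt=\min\Big\{\xi(0)'P(0)^+\xi(0)+\int_0^T\big(|u|^2+|z-C\xi|^2\big)dt\Big\},$$
the minimum being over the solutions of $\ddt\xi=A\xi+\mu u$ with $\xi(0)\in\spn U(0)$ and $u(t)\in\spn U(t)$.
\end{lem}

\paragraph{Proof}
Both $\xi$ and $\hat x$ stay in $\spn U$. Write $\xi-\hat x=Ud$ and $\iota=z-C\hat x$. Then $\ddt d=A_Ud+\mu U'u-RC_U'\iota$, and \eqref{riccati} gives
$$\ddt\,(d'R^{-1}d)=|u|^2-|U'u-\mu R^{-1}d|^2+|\iota-C_Ud|^2-|\iota|^2 .$$
Since $\iota-C_Ud=z-C\xi$, the quantity to be minimized equals
$$\int_0^T|\iota|^2dt+d(T)'R(T)^{-1}d(T)+\int_0^T|U'u-\mu R^{-1}d|^2dt .$$
The last two terms vanish if we set $u=\mu UR^{-1}d$ and solve for $d$ backwards from $d(T)=0$.\eop

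\begin{thm}\label{output}
Assume $GG'\succeq\mu^2I$ at all times. Consider two filters of ranks $q\le r$, with the same $\mu$ and with $P_q(0)\preceq P_r(0)\preceq\Sigma$. Then for every $T>0$
$$\mathbb E\int_0^T|C(x-\hat x_r)|^2dt\ \le\ \mathbb E\int_0^T|C(x-\hat x_q)|^2dt .$$
\end{thm}

\paragraph{Proof}
In law, $x=x^\flat+x^\sharp$ with independent terms, where $x^\flat$ follows the truncated model of rank $r$, and $x^\sharp$ has initial covariance $\Sigma-P_r(0)$ and noise covariance $GG'-\mu^2U_rU_r'$. By linearity, the output error of either filter is the sum of two independent centred terms. The first is its output error on the truncated model. Its mean square is smaller for $\hat x_r$, which is the Kalman filter of that model.

The second is the residual of Lemma~\ref{ls} for $z=Cx^\sharp$. The inclusion $\spn U_q\subset\spn U_r$ holds at time $0$, hence at all times. Also $\xi'P_r(0)^+\xi\le\xi'P_q(0)^+\xi$ on $\spn U_q(0)$, because $\xi'P^+\xi=\sup_\zeta(2\zeta'\xi-\zeta'P\zeta)$ on the span of $P$. Passing from $q$ to $r$ thus enlarges the feasible set in Lemma~\ref{ls} and lowers the cost, for every $z$.\eop

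This theorem is close in spirit to Weissman's identity \cite{weissman}, which expresses the excess output error of a mismatched filter as a relative entropy. It shows that the fit to the data can only plead for a larger rank. We shall see that the error on the state may behave quite differently.

\section{The steady state in the case of symmetric $A$}

The rest of the paper is devoted to systems that satisfy the following assumption.
\begin{itemize}
\item[(S)] $A$ and $C$ are constant, $G=\mu I$, and $A$ is symmetric with eigenvalues $-a_j$, where $0<a_1<\dots<a_n$.
\end{itemize}
Dividing $x$ by $\mu$ and multiplying $C$ by $\mu$, we may take $\mu=1$. This divides all mean square errors by $\mu^2$. In an orthonormal eigenbasis, $A=-\Lambda$ with $\Lambda=\mathrm{diag}(a_j)$. Let $c_1,\dots,c_n\in\RR^p$ be the columns of $C$, let $C_r=[c_1,\dots,c_r]$, and let $\Lambda_r$ be the leading $r\times r$ block of $\Lambda$.

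At the stable equilibrium of \eqref{oja}--\eqref{riccati}, the frame $U$ spans the first $r$ coordinates \cite{bs}, and $R=R_r$ is the positive definite solution of
\begin{equation}\label{are}
\Lambda_rR_r+R_r\Lambda_r+KK'=I,\qquad K=R_rC_r' .
\end{equation}
If $K_1,\dots,K_r$ are the rows of the gain $K$, this means that
\begin{equation}\label{entries}
(R_r)_{jl}=\frac{\delta_{jl}-K_jK_l'}{a_j+a_l},\qquad\text{and in particular } |K_j|<1 .
\end{equation}
Let $v_r=\lim_{t\to\infty}\mathbb E|x-\hat x_r|^2$ for the filter at this equilibrium. The sequence $(v_0,\dots,v_n)$ is the \emph{error curve}. It starts at the variance of the state and ends at the error of the full Kalman filter. We set
$$\tau_r=\sum_{j>r}\frac1{2a_j},\qquad
\Phi_r(\omega)=I+\sum_{j\le r}\frac{c_jc_j'}{\omega^2+a_j^2},\qquad
\Psi_r(\omega)=\sum_{j>r}\frac{c_jc_j'}{\omega^2+a_j^2}.$$
These are the variance of the discarded modes, the output spectrum that the filter expects, and the part of the true spectrum that it ignores. The next lemma gathers standard formulas, including Kalman's return difference identity.

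\begin{lem}\label{formulas}
Let $M_r=(\Lambda_r^2+C_r'C_r)^{1/2}$ and $W_r(s)=I+C_r(s+\Lambda_r)^{-1}K$. Then $R_r=(M_r+\Lambda_r)^{-1}$ and $\Lambda_r+KC_r=R_rM_rR_r^{-1}$. The transfer function from $y$ to the first $r$ coordinates of $\hat x_r$ is
$$F_r(s)=R_r(s+M_r)^{-1}C_r'=(s+\Lambda_r)^{-1}K\,W_r(s)^{-1}.$$
On the imaginary axis $W_rW_r^*=\Phi_r$, and the $j$-th row of $F_r$ has squared norm at most $1/(\omega^2+a_j^2)$.
\end{lem}

\paragraph{Proof}
With $Y=R_r^{-1}$, equation \eqref{are} reads $(Y-\Lambda_r)^2=M_r^2$, which is solved by $Y=M_r+\Lambda_r$. Then $Y(\Lambda_r+KC_r)=Y^2-\Lambda_rY=M_rY$. Both expressions of $F_r=(s+\Lambda_r+KC_r)^{-1}K$ follow. For $s=i\omega$,
$$W_rW_r^*=I+C_r(s+\Lambda_r)^{-1}\big[R_r(\bar s+\Lambda_r)+(s+\Lambda_r)R_r+KK'\big](\bar s+\Lambda_r)^{-1}C_r',$$
and the bracket is $I$. So $W_r^{-1}$ has norm at most $1$, and \eqref{entries} gives the last claim.\eop

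\begin{lem}\label{split}
For $q\le r$, let $e_{q,r}$ be the steady-state error of the rank-$q$ filter on the system reduced to its first $r$ modes. Then
$$v_q=\tau_r+e_{q,r}+\av{\Tr F_q\Psi_rF_q^*},\qquad e_{q,r}\ge e_{r,r}=\Tr R_r .$$
\end{lem}

\paragraph{Proof}
The modes are independent. Those beyond $r$ are estimated by zero and contribute $\tau_r$. They also add to $y$ an independent signal of spectrum $\Psi_r$, which passes through $F_q$ and gives the last term. The inequality is the optimality of the Kalman filter of the reduced system.\eop

For example, let $n=2$, $p=1$, $a_1=1$, $a_2=2$ and $c_1=\sqrt3$. Then $v_0=3/4$ and $v_1=7/12+c_2^2/96$. The filter of rank one can thus be arbitrarily worse than no filter at all.

\section{Any error curve is possible with two sensors}

\begin{thm}\label{two}
Let $n\ge2$. A sequence $(v_0,\dots,v_n)$ is the error curve of an observable system that satisfies {\rm(S)} with $p=2$ if and only if
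\begin{equation}\label{admissible}
v_r>v_n>0\qquad\text{for all } r<n .
\end{equation}
\end{thm}

For instance, all odd ranks below $n$ can be within one per cent of optimal while all positive even ranks below $n$ are a million times worse than no filter. Meanwhile the output error is nonincreasing, by Theorem~\ref{output}.

The construction has one slow mode and $n-1$ fast ones, which act on the slow one as measurement noise. The second sensor sees only this noise, and the filter uses it to clean the first sensor, as in noise cancelling \cite{widrow}. Each new mode changes the cancelling coefficient, in a direction that we are free to choose.

\subsection{Fast modes as measurement noise}

The following is a singular perturbation limit in the sense of \cite{haddad}, here for a mismatched filter.

\begin{lem}\label{fast}
Along a sequence of systems satisfying {\rm(S)}, suppose that $a_1\to a>0$ and $c_1\to c\ne0$, and that $a_j\to\infty$ and $c_j/a_j\to g_j$ for $j\ge2$. Put
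$$N_r=I+\sum_{j=2}^rg_jg_j',\qquad \nu_r=(a^2+c'N_r^{-1}c)^{1/2},\qquad \rho_r=\frac1{a+\nu_r}.$$
Then $v_0\to1/(2a)$ and, for $r\ge1$,
$$v_r\to\rho_r+\frac{\rho_r^2}{2\nu_r}\sum_{j>r}(c'N_r^{-1}g_j)^2 .$$
\end{lem}

\paragraph{Proof}
The claim on $v_0=\tau_0$ is clear. Fix $r\ge1$. The gains are bounded by \eqref{entries}, so it suffices to treat a subsequence along which they converge. We keep the names $K_j$ for the limits. Then $W_r(s)\to D+cK_1/(s+a)$, where $D=I+\sum_{j=2}^rg_jK_j$, and $\Phi_r\to N_r+cc'/(\omega^2+a^2)$.

The identity $W_rW_r^*=\Phi_r$ passes to the limit. Letting then $\omega\to\infty$ gives $DD'=N_r$. With the row vector $L=K_1D^{-1}$, what remains of the identity is
$$(a-i\omega)\,cLN_r+(a+i\omega)\,N_rL'c'+(LN_rL')\,cc'=cc' .$$
Its imaginary part gives $N_rL'=\rho c$ for some scalar $\rho$. Its real part gives $2a\rho+LN_rL'=1$. As $LN_rL'=|K_1|^2$, equation \eqref{entries} shows that $\rho=\lim(R_r)_{11}\ge0$. As $LN_rL'=\rho^2c'N_r^{-1}c$ too, we get $\rho=\rho_r$ and $a+Lc=\nu_r$.

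By Lemma~\ref{formulas}, the first row of $F_r$ tends to $L/(s+\nu_r)$, and its squared norm is at most $1/(\omega^2+a_1^2)$. The matrices $\Psi_r(\omega)$ are uniformly bounded and tend to $\sum_{j>r}g_jg_j'$. In Lemma~\ref{split} with $q=r$, the term $\tau_r$, the other diagonal entries of $R_r$ and the other rows of $F_r$ contribute $O(\sum_{j\ge2}1/a_j)$. Dominated convergence gives the result.\eop

To pass from approximate to exact values we use a familiar consequence of Brouwer's theorem.

\begin{lem}\label{brouwer}
Let $f_0$ be a homeomorphism between open subsets of $\RR^d$. Suppose that on each compact set it can be uniformly approximated by members of a family of continuous maps. Then every value of $f_0$ is taken by a member of the family.
\end{lem}

\paragraph{Proof}
Let $B$ be a closed ball in the image of $f_0$, centred at the given value $v$. For a close enough approximation $f$, the map $\xi\mapsto v+\xi-f(f_0^{-1}(\xi))$ sends $B$ into itself, so it has a fixed point.\eop

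\subsection{Proof of Theorem \ref{two}}

\emph{Necessity.} Clearly $v_n=\Tr R_n>0$. Observability implies $c_n\ne0$. If the last row $K_n$ of the full gain were zero, \eqref{entries} and $K=R_nC'$ would give $K_n=c_n'/(2a_n)\neq 0$. So $K_n\ne0$ and $(R_n)_{nn}<1/(2a_n)$. A filter of rank $r<n$ has error $1/(2a_n)$ on the last coordinate, and does no better than the full filter on the others. This gives \eqref{admissible}.

\emph{Sufficiency.} Take positive parameters $a,\gamma,d_1,\dots,d_{n-1}$ and set $\theta_r=d_1-d_r$, so that $\theta_1=0$. For $h>0$ and $2\le j<n$ let
$$c=\begin{pmatrix}\gamma\\0\end{pmatrix},\qquad
g_j=\begin{pmatrix}h\,(j\theta_j-(j-1)\theta_{j-1})\\1\end{pmatrix},\qquad
g_n=\begin{pmatrix}d_1\\1/h\end{pmatrix}.$$
For $\varepsilon>0$, define a system by $a_1=a$, $c_1=c$, and $a_j=a+j/\varepsilon$, $c_j=a_jg_j$ for $j\ge2$. It satisfies (S), and it is observable because no column of $C$ vanishes. By Lemmas~\ref{formulas} and~\ref{split}, its error curve is a continuous function of the parameters. As $\varepsilon\to0$ this function converges to the limit of Lemma~\ref{fast}. The convergence is uniform on compact sets, since that lemma allows the parameters to vary along the sequence.

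Now let $h\to0$. For $1\le r<n$,
$$N_r=\begin{pmatrix}1+O(h^2)&hr\theta_r\\hr\theta_r&r\end{pmatrix},\qquad
N_r^{-1}c=\gamma\,(1+O(h^2))\begin{pmatrix}1\\-h\theta_r\end{pmatrix}.$$
Hence $c'N_r^{-1}c\to\gamma^2$, while $c'N_r^{-1}g_j\to0$ for $j<n$ and $c'N_r^{-1}g_n\to\gamma d_r$. For $r=n$,
$$N_n=\begin{pmatrix}1+d_1^2+O(h^2)&d_1/h+O(h)\\d_1/h+O(h)&h^{-2}+n-1\end{pmatrix},$$
and again $c'N_n^{-1}c\to\gamma^2$. These limits are also uniform on compact sets. With $\nu=(a^2+\gamma^2)^{1/2}$, the limiting curve is
$$v_0=\frac1{2a},\qquad v_n=\frac1{a+\nu},\qquad v_r=v_n+\frac{\gamma^2v_n^2}{2\nu}\,d_r^2\quad(1\le r<n).$$
Solving successively for $a$, $\gamma$ and the $d_r$ shows that this is a homeomorphism from $(0,\infty)^{n+1}$ onto the open set \eqref{admissible}. Lemma~\ref{brouwer} concludes.\eop

\subsection{Prescribed dynamics}

The systems just built have widely separated time scales. With more sensors this is not needed, and $A$ can be fixed in advance, for instance as a one-dimensional discrete Dirichlet Laplacian. Lemma~\ref{split} then imposes $v_r>\tau_r$, and nothing else constrains the intermediate ranks.

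\begin{prop}
Fix $A$ as in {\rm(S)}. Any numbers $v_r>\tau_r$, $1\le r<n$, are the errors of ranks $1,\dots,n-1$ for some invertible $n\times n$ matrix $C$.
\end{prop}

\paragraph{Proof}
Take $C=B/h$, where $B$ is upper bidiagonal with unit diagonal and $B_{r,r+1}=\beta_r>0$. Let $b_j$ be its columns and $B_r=[b_1,\dots,b_r]$. As $h\to0$, both $hM_r$ and $hR_r^{-1}$ tend to $(B_r'B_r)^{1/2}$. So $R_r\to0$, and
$$F_r(i\omega)c_j=(R_r/h)(ih\omega+hM_r)^{-1}B_r'b_j\ \to\ (B_r'B_r)^{-1}B_r'b_j ,$$
with a bound uniform in $\omega$. The limit is zero for $j>r+1$. For $j=r+1$ it is $\beta_r\ell_r$, where $\ell_r\neq0$ is the last column of the inverse of the leading $r\times r$ block of $B$. By dominated convergence $v_r\to\tau_r+\beta_r^2|\ell_r|^2/(2a_{r+1})$, locally uniformly in $\beta$. Since $\ell_r$ depends only on $\beta_1,\dots,\beta_{r-1}$, the limit is a homeomorphism from $(0,\infty)^{n-1}$ onto $\prod_r(\tau_r,\infty)$, and Lemma~\ref{brouwer} applies.\eop

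\section{The case of a single sensor}

Let now $p=1$. The relevant quantity is the signal-to-noise ratio of the retained modes at frequency zero,
$$\Gamma_r=\sum_{j\le r}\frac{c_j^2}{a_j^2},\qquad\text{together with}\qquad \lambda_r=\sqrt{1+\Gamma_r}\,.$$

\begin{thm}\label{one}
Assume {\rm(S)} and $p=1$, and let $q\le r\le m$. Then
\begin{align}
v_q&\le\lambda_r^4\,v_r,\label{before}\\
v_m&\le\max\Big\{1,\ \frac{13}{15}\cdot\frac{\lambda_r+1}{\lambda_r-1}\Big\}\,v_r\qquad\text{if }\Gamma_r>0.\label{after}
\end{align}
In particular $v_q\le5v_r$ when $\lambda_r^4\le5$, and $v_m\le5v_r$ when $\lambda_r^4>5$, so that always
$$\min(v_q,v_m)\le5\,v_r .$$
Moreover $v_r\ge v_{r+1}\ge\dots\ge v_n$ as soon as $\Gamma_r\ge195$.
\end{thm}

Since $\lambda_r$ is nondecreasing, the curve first rises and then falls, up to a factor $5$. The proof relies on the order in which Oja's flow selects the modes: each new mode is faster than all the previous ones.

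\subsection{The gain in terms of the spectrum}

In this subsection and the next, the rank $r$ is fixed and omitted from the notation. Write $c=(c_1,\dots,c_r)'$ and
$$\sigma_j=c_jK_j,\qquad k=\sum_{j\le r}K_j^2,\qquad g(\omega)=\sum_{j\le r}\frac{K_j^2}{\omega^2+a_j^2}.$$
By Lemma~\ref{formulas}, $W(s)=1+\sum_j\sigma_j/(s+a_j)$ and $|F(i\omega)|^2=g/\Phi$.

\begin{lem}\label{gain}
We have
\begin{equation}\label{poisson}
K_j=\frac{c_j}{2a_jW(a_j)},\qquad \log W(s)^2=\av{\frac{2s}{\omega^2+s^2}\log\Phi}\quad(s>0).
\end{equation}
The $\sigma_j$ are nonnegative. On $[0,\infty)$ the function $W$ is nonincreasing from $\lambda$ to $1$, and $sW(s)$ is increasing. Finally $k\ge(\lambda-1)/(\lambda+1)$.
\end{lem}

\paragraph{Proof}
By Lemma~\ref{formulas}, $W(s)=\det(s+M)/\det(s+\Lambda)$. So $W$ has no zero or pole in the closed right half-plane, it is positive on $[0,\infty)$, and it tends to $1$ at infinity. The second formula is the Poisson representation of $\log|W|^2$. From $K=Rc$ and \eqref{entries} we get $K_j=c_j/(2a_j)-K_j(W(a_j)-1)$, which is the first formula. Hence $\sigma_j\ge0$, and the monotonicity claims follow, with $W(0)^2=\Phi(0)=\lambda^2$. By the Cauchy--Schwarz inequality, $(\lambda-1)^2=(\sum_jc_jK_j/a_j)^2\le(\lambda^2-1)k$.\eop

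\subsection{Strengthening the fastest mode}

Making the fastest retained mode more visible has two opposite effects. That mode picks up more of the unmodelled signal, and the others pick up less. The next lemma shows that the second effect wins once the gain is large enough. We use Chebyshev's inequality: under a probability measure on the line, the mean of a product of two nonincreasing functions is at least the product of their means.

\begin{lem}\label{key}
Let $\psi\ge0$ be bounded, even and nonincreasing in $|\omega|$. Consider $\av{\psi|F|^2}$ as a function of $c_r^2$, all other data being fixed. Its derivative is nonpositive wherever $k\ge13/15$.
\end{lem}

\paragraph{Proof}
A dot denotes the derivative with respect to $c_r^2$. Put
$$a=a_r,\quad z=aW(a),\quad \beta=a+\sum_j\sigma_j,\quad \nu^2=a^2+|c|^2,\quad
u=\frac{\dot\Phi}{\Phi}=\frac1{(\omega^2+a^2)\Phi}.$$
By \eqref{poisson}, the derivative of $K_j^2$ is $\delta_{jr}/(4z^2)-\alpha_jK_j^2$, where
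$$\alpha_j=\av{\frac{2a_j\,u}{\omega^2+a_j^2}}\ge0 .$$
As $a_j\le a$, it follows that $\dot g\le\dot k/(\omega^2+a^2)$, whence
\begin{equation}\label{derivative}
\frac{\partial}{\partial(c_r^2)}\av{\psi|F|^2}\ \le\ \dot k\,\av{\psi u}-\av{\psi u\,|F|^2}.
\end{equation}
Differentiation under the integral is legitimate because the integrand and its derivative are $O(1/(1+\omega^2))$, locally uniformly in $c_r^2$.

\emph{Upper bound on $\dot k$.} A stable strictly proper real rational function $f$ satisfies $\av{|f|^2}\ge2af(a)^2$. This is the Cauchy--Schwarz inequality for its impulse response and $e^{-at}$. Apply it to $f(s)=1/\big((s+a_j)(s+a)W(s)\big)$, for which $\alpha_j=2a_j\av{|f|^2}$. We obtain
$$\alpha_j\ge\frac{a\,a_j}{z^2(a+a_j)^2}\ge\frac{a_j}{2z^2(a+a_j)} .$$
By Lemma~\ref{gain}, $K_j^2=\sigma_j/(2a_jW(a_j))\ge\sigma_j/(2z)$. Since $\sum_j\sigma_ja_j/(a+a_j)=\beta-z$,
$$\dot k=\frac1{4z^2}-\sum_j\alpha_jK_j^2\le\frac{2z-\beta}{4z^3}\le\frac8{27\beta^2},$$
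the maximum over $z>0$ being at $z=3\beta/4$. Multiplying \eqref{are} by $c'$ and $c$ gives $|c|^2=2\sum_j a_j\sigma_j+(\sum_j\sigma_j)^2\le\beta^2-a^2$. So $\beta\ge\nu$, and
\begin{equation}\label{kdot}
\dot k\le\frac8{27\nu^2}.
\end{equation}

\emph{Lower bound on the last term of \eqref{derivative}.} We may assume $c\ne0$. The sequences $(2a_jW(a_j))^{-2}$ and $(\omega^2+a_j^2)^{-1}$ both decrease with $j$. Chebyshev's inequality with weights $c_j^2/|c|^2$ gives $|c|^2g\ge k(\Phi-1)$. Since $\Phi-1\ge|c|^2/(\omega^2+a^2)$,
$$|F|^2=\frac g\Phi\ge\frac k{|c|^2}\Big(1-\frac1\Phi\Big)\ge\frac k{\omega^2+\nu^2}.$$
Next compare $u$ with $u_0=\omega^2/\big((\omega^2+a^2)(\omega^2+|c|^2)\big)$. The ratio
$$\frac{u_0}u=1-\frac1{\omega^2+|c|^2}\sum_j\frac{c_j^2a_j^2}{\omega^2+a_j^2}$$
increases with $|\omega|$, so $\psi u/u_0$ is nonincreasing. Chebyshev's inequality on $(0,\infty)$, with density proportional to $u_0$, yields
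$$\av{\frac{\psi u}{\omega^2+\nu^2}}\ge\av{\psi u}\,\frac{\av{u_0/(\omega^2+\nu^2)}}{\av{u_0}}=\frac{\av{\psi u}}{(a+\nu)(|c|+\nu)} .$$
Here we used the elementary integrals
$$\av{u_0}=\frac1{2(a+|c|)},\qquad\av{\frac{u_0}{\omega^2+\nu^2}}=\frac1{2(a+|c|)(a+\nu)(|c|+\nu)}.$$
Now $a+|c|\le\sqrt2\,\nu$ and $a|c|\le\nu^2/2$, so $(a+\nu)(|c|+\nu)\le(\frac32+\sqrt2)\nu^2$. Together with \eqref{kdot}, this bounds the right-hand side of \eqref{derivative} by
$$\frac{\av{\psi u}}{\nu^2}\Big(\frac8{27}-\frac k{\frac32+\sqrt2}\Big).$$
It remains to note that $\frac8{27}(\frac32+\sqrt2)<0.864<\frac{13}{15}$.\eop

\subsection{Proof of Theorem \ref{one}}

We restore the rank as an index on $W$, $F$, $\Phi$, $g$ and $k$.

\emph{Inequality \eqref{before}.} We have $W_q(a_j)\ge1$ and $W_r(a_j)\le\lambda_r$, so $g_q\le\lambda_r^2g_r$ by \eqref{poisson}. Also $\Phi_q\ge1$ and $\Phi_r\le\lambda_r^2$. Hence $|F_q|^2\le\lambda_r^4|F_r|^2$.

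Let $V=\sum_{j\le r}1/(2a_j)$. Lemma~\ref{split}, applied to the system reduced to $r$ modes, gives
$$e_{q,r}=(\tau_q-\tau_r)+\Tr R_q+\av{(\Phi_r-\Phi_q)|F_q|^2}\le V+\Gamma_rV=\lambda_r^2V,$$
where we used \eqref{entries} and the bound on the rows of $F_q$. For the filter of rank $r$,
$$K_j^2=\frac{\sigma_j}{2a_jW_r(a_j)}\le\frac{W_r(a_j)-1}{W_r(a_j)}\le1-\frac1{\lambda_r},$$
so $e_{r,r}\ge V/\lambda_r$ by \eqref{entries}. Thus $e_{q,r}\le\lambda_r^3e_{r,r}$. Comparing the expressions of $v_q$ and $v_r$ in Lemma~\ref{split} term by term gives \eqref{before}.

\emph{Inequality \eqref{after}.} Fix $\psi=\Psi_m$ and put $\kappa=\max\{1,13/(15k_r)\}$. A mode with $c_j=0$ has $K_j=0$ and does not affect $W$, $g$ or $\Phi$. We can therefore pass continuously from the filter of rank $r$ to that of rank $m$ by raising $c_{r+1}^2$ from zero to its value, then $c_{r+2}^2$, and so on. Mark with a star the last point of this path at which $k\le13/15$, or the initial point if there is none. Then $k_\star\le\kappa k_r$, and Lemma~\ref{key} gives $\av{\psi|F_m|^2}\le\av{\psi|F_\star|^2}$.

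Along the path $\Phi$ increases. By \eqref{poisson}, the $K_j^2$ with $j\le r$ therefore decrease, while those with $j>r$ start from zero. The former have $a_j\le a_r$ and the latter $a_j>a_r$. Consequently
$$g_\star-g_r\le\frac{k_\star-k_r}{\omega^2+a_r^2}\le(\kappa-1)\frac{k_r}{\omega^2+a_r^2}\le(\kappa-1)\,g_r .$$
As $\Phi_\star\ge\Phi_r$, we get $|F_\star|^2\le\kappa|F_r|^2$. Lemma~\ref{split} now gives
$$v_m=\tau_m+e_{m,m}+\av{\psi|F_m|^2}\le\tau_m+e_{r,m}+\kappa\av{\psi|F_r|^2}\le\kappa\,v_r ,$$
and \eqref{after} follows from the lower bound on $k_r$ in Lemma~\ref{gain}.

If $\lambda_r^4>5$ then $\lambda_r>1.49$, and the factor in \eqref{after} is less than $5$. If $\Gamma_r\ge195$ then $\lambda_r\ge14$, and the factor is $1$ at rank $r$ and at all larger ranks.\eop

\begin{rem}
The factor $5$ cannot be replaced by $1$, nor the threshold $195$ by a number below $2+2\sqrt2$. Take $n=4$. When $a_4$ and $c_4^2/a_4^2$ tend to infinity, $v_r\,a_4^2/c_4^2\to\av{|F_r|^2}$ for $r\le3$. Let then $a_2,a_3\to1$ and $a_1\to0$, with $c_1^2=8\theta a_1^3$. Formula \eqref{poisson} gives, in terms of the limiting values $1=\lambda_1\le\lambda_2\le\lambda_3$,
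$$\av{|F_r|^2}\to\frac\theta{\lambda_r^4}+\frac{\lambda_r-1}{2\lambda_r(\lambda_r+1)} .$$
For $\theta=0$ this increases up to $\lambda_r=1+\sqrt2$, that is, up to $\Gamma_r=2+2\sqrt2$. For $\theta=1/10$, $\lambda_2=5/4$ and $\lambda_3=2$, the three values are $0.1$, $0.085\ldots$ and $0.089\ldots$, so $v_1>v_2<v_3$.
\end{rem}

\section{A proposed correction}

In all the examples above, the filter trusts its sensors too much. Data assimilation commonly responds by adding a representation error to the measurement covariance \cite{janjic}, and singular perturbation theory \cite{haddad} suggests the value to add when the discarded modes are very fast. Under (S), this value turns out to work without any separation of time scales.

Let the \emph{corrected filter} be the filter of rank $r$ designed for the measurement covariance
$$\tilde N_r=I+\Psi_r(0)=I+C(I-UU')A^{-2}C'$$
instead of $I$. Beyond the dominant eigenvectors, it requires only the $p$ linear solves that give $A^{-1}C'$. Let $\tilde v_r$ be its true steady-state error.

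\begin{thm}\label{corrected}
Assume {\rm(S)}, with any number of sensors. Then for every $r$
$$\max(\tau_r,v_n)\le\tilde v_r\le\min(v_0,\ \tau_r+2v_n).$$
Hence $\tilde v_m\le3\tilde v_r$ for $m\ge r$, and $\tilde v_r$ is at most three times the steady-state error of any causal estimator with values in a fixed subspace of dimension $r$.
\end{thm}

\paragraph{Proof}
No causal estimator has error below $v_n$. One with values in a fixed subspace of dimension $r$ has error at least the sum of the $n-r$ smallest eigenvalues of the state covariance $(2\Lambda)^{-1}$, which is $\tau_r$. As $\tau_m\le\tau_r$, only the upper bound remains to be proved.

Let $\tilde M=(\Lambda_r^2+C_r'\tilde N_r^{-1}C_r)^{1/2}$. By Lemma~\ref{formulas}, the corrected filter would have error covariance $\tilde R=(\tilde M+\Lambda_r)^{-1}$ on the retained modes if their measurements were disturbed by a noise of spectrum $\tilde N_r$. The actual disturbance is independent of those modes and has spectrum $I+\Psi_r(\omega)\preceq\tilde N_r$. So $\tilde v_r\le\tau_r+\Tr\tilde R$. The square root is operator monotone, so $\tilde M\succeq\Lambda_r$, which gives $\tilde v_r\le v_0$.

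By the matrix inversion lemma, $\tilde M^2$ is the Schur complement of the trailing block in $M_n^2=\Lambda^2+C'C$. Thus $\tilde M^{-2}$ is the leading $r\times r$ block of $M_n^{-2}$, and Cauchy's interlacing theorem gives $\Tr\tilde M^{-1}\le\Tr M_n^{-1}$. Finally $\Lambda\preceq M_n$, so
$$\Tr\tilde R\le\Tr\tilde M^{-1}\le\Tr M_n^{-1}\le2\Tr(M_n+\Lambda)^{-1}=2v_n .$$
This completes the proof.\eop

\section{Conclusion}

Stable symmetric systems with isotropic noise are a favourable case for the low-rank Kalman filter: every rank is stable, and Oja's flow selects the directions of largest variance. Even there, a larger rank improves the output error but, with two sensors, may do anything to the state error. A single sensor, or a corrected measurement covariance, rules out this arbitrary behaviour. Several points are left open.
\begin{itemize}
\item The best threshold in Theorem~\ref{one} lies between $2+2\sqrt2$ and $195$. We do not know its value, nor the best constants in place of $5$ and $3$.
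\item Theorems~\ref{one} and~\ref{corrected} use both the symmetry and the stability of $A$, and we claim nothing without them. A correction with a comparable guarantee for unstable or time-varying systems would be valuable.
\item The sensors in Section 4 are designed for the purpose. It would be interesting to know which error curves can arise from point measurements of a given diffusion equation.
\end{itemize}

\end{document}
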